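# The Canadian Traveller Problem on Disjoint Paths: PSPACE-Completeness on a Cycle and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Canadian Traveller problem the edges of a graph have independent random costs, each revealed when the traveller first stands at an endpoint, and we seek an adaptive route of least expected cost. Karger and Nikolova isolated the question of when to turn back by studying graphs of parallel paths, and answered it for identically distributed two-valued costs. We determine its complexity for general costs. Acting optimally is PSPACE-complete already on two paths, that is, on a cycle, with at most two values per edge. As a consequence, optimal policies on cycles have polynomial-size circuits if and only if PSPACE ⊆ P/poly. In contrast, we give a polynomial-time approximation scheme for any number of parallel paths with arbitrary independent costs.

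## 1 Introduction

Papadimitriou and Yannakakis [10] introduced the Canadian Traveller problem as a model of driving with an unreliable map. The traveller knows the graph and the distribution of every edge cost, but sees an actual cost only from an endpoint of the edge. She wants a *policy* that takes her from a source $S$ to a destination $T$ at minimum expected cost.

Two difficulties are mixed in this problem: choosing among ways forward, and deciding when to give up on the current one. Karger and Nikolova [8] separated them by considering graphs of disjoint $ST$-paths, where only the second remains. When all edges share one two-valued distribution, they captured the optimal policy in a small Markov Decision Process (MDP). They asked whether exact algorithms extend further, or whether classes such as series-parallel graphs are hard. They also asked whether optimal or nearly optimal policies have descriptions of polynomial size at all.

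There are reasons to expect disjoint paths to be easy. If turning back is forbidden, dynamic programming solves the problem [8]. If it is free, an index rule does [4]. If each edge either has a known cost or is blocked, there is again a polynomial algorithm [3]. And $ST$-reliability, the original source of hardness, is trivial on these graphs.

**Our Results** We show that deciding when to turn back is as hard as the whole problem. It is PSPACE-complete on a *cycle* in which each edge takes at most two values (Theorem 4). PSPACE-completeness follows for trees with two leaves, and for series-parallel graphs with blocked edges. We also answer the question about descriptions of optimal policies. Even on cycles they need exponentially many memory states, and they have small circuits only if all of PSPACE does (Corollary 6).

A cycle has no room for variable or clause gadgets, and the traveller cannot record a truth assignment by choosing a route. In our reduction the memory is her distance from $S$, which is written entirely by chance. Her one real choice is the moment at which to inspect the other path. We make the benefit of postponing this inspection a narrow spike as a function of the distance, and show that the repeated option to stop evaluates a quantified formula.

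We then show that the difficulty disappears under approximation. For any number of disjoint paths and any $\varepsilon>0$, a polynomial-time randomized policy comes within a factor $1+\varepsilon$ of the optimum (Theorem 7). It repeatedly solves an MDP whose size depends only on $\varepsilon$.

**Related Work** Fried, Shimony, Benbassat and Wenner [5] proved PSPACE-completeness on general graphs, and asked about topologies on which reliability is tractable. The closest earlier result is that of van Ee and Sitters [13], who proved NP-hardness on series-parallel graphs. Their hardness result for disjoint paths needs dependent edges. Using an accumulated cost as binary memory is a known device in MDPs, see Haase and Kiefer [7], but there the controller influences the increments.

Disjoint paths resemble bandits with switching costs, for which no index rule is optimal [1]. Li and Liu [9] gave constant-factor approximations when the switching costs are fixed in advance. Here they are random and grow with progress. Our scheme borrows randomly shifted phases from minimum latency problems [11], and the ideas of batches and signatures from Bhalgat, Goel and Khanna [2] and Fu, Li and Xu [6]. The framework of [6] uses each item once, whereas a path may be revisited many times.

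## 2 Problem formulation and Preliminaries

A *disjoint-path graph* consists of undirected $ST$-paths that share only their endpoints. Its $n$ edges have independent nonnegative costs with finite supports. Values and probabilities are rationals written in binary. A cost is seen on arrival at an endpoint, never changes, and is paid at every crossing. We write $\mathrm{OPT}$ for the least expected cost of reaching $T$, and $x^+$ for $\max(x,0)$.

Recrossing an edge reveals nothing. We may therefore view a policy as a rule that, given the history, names a path to *advance*: the traveller walks to the first uncrossed edge of that path and crosses it. There are at most $n$ advances, so a depth-first evaluation of the decision tree finds optimal actions and values in polynomial space.

With two paths and small integer costs, the positions, distances and next costs on both paths form an MDP of polynomial size. A hardness proof for cycles must therefore use large numbers.

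## 3 Turning back on two paths

We first build a cycle on which the optimal policy solves a stopping problem of our choice.

Fix integers $1\le B\le\Lambda$ and $M$, with $M/\Lambda$ larger than a suitable absolute constant. Path $Q$ has edges $q_1,q_2,q_3$. Path $P$ has a *prefix* $e_1,\dots,e_N$ followed by edges $p_1,p_2$.

| Edge | Cost |
|---|---|
| $q_1$ | $25M$ |
| $q_2$ | $208M$ with probability $1/4$, otherwise $0$ |
| $q_3$ | $224M$ with probability $1/2$, otherwise $0$ |
| $p_1$ | $7M$ |
| $p_2$ | $160M+(B-1)/3$ (*cheap*) or $352M+B$ (*dear*), equally likely |

Each prefix edge is either *light*, with integer values, or a *trap*. A trap costs $0$ unless it is *sprung*, when it costs $1000M$. The light costs always total at most $\Lambda$, and the probabilities of the traps being sprung total at most $\Lambda/M$.

After crossing $q_1$, the traveller may as well cross the zero-cost edges that follow it. She finds $Q$ in one of three conditions:

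- *free*, with probability $3/8$: she is at $T$;
- *short*, with probability $3/8$: finishing on $Q$ costs $224M$;
- *long*, with probability $1/4$: finishing on $Q$ costs $320M$ in expectation.

If she always finishes on $Q$, she pays $164M$ in expectation after $q_1$.

**Lemma 1.** *The following decisions are optimal.*

1. *A sprung trap is never crossed.*
2. *Suppose the traveller enters $Q$ before crossing $p_1$ or seeing a sprung trap. She finishes on $Q$ if it is short. If it is long, she returns and advances $P$ until she crosses $p_1$ or sees a sprung trap.*
3. *Suppose she crosses $p_1$ with $Q$ untouched. She then enters $Q$, whatever the cost of $p_2$. If $Q$ is not free, she finishes on $P$ when $p_2$ is cheap and on $Q$ when it is dear.*

*Proof.* Part 1 holds because finishing on $Q$ always costs less than $1000M$. Also, after paying $208M$ for $q_2$ she finishes on $Q$, since going back to $S$ already costs $233M$.

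Consider the *ideal* instance in which the prefix costs nothing and $p_2$ costs $160M$ or $352M$. Fix a position with no sprung trap in sight, and a next action. The optimal cost after that action is at least its ideal counterpart, since all costs are at least as large. It is also at most $O(\Lambda)$ more. Indeed, the ideal policy crosses the prefix a bounded number of times, and it meets a sprung trap with probability at most $\Lambda/M$, after which it can finish for $O(M)$. So it suffices to check that each decision is strict in the ideal instance. We measure in units of $M$.

At the end of $p_1$, with $Q$ known, she compares $160$ or $352$ with the cost of finishing on $Q$. The latter is $32+224=256$ if $Q$ is short and $32+320=352$ if it is long. Hence in part 2, returning to $P$ costs

$$32+\tfrac12(160+256)=240>224\quad\text{(short)},\qquad 32+\tfrac12(160+352)=288<320\quad\text{(long)}.$$

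Returning only to explore the prefix wastes $50$. Once she is back on the prefix with $Q$ long, going on costs $263$ and going to $Q$ costs $345$.

In part 3, finishing on $P$ from inside $Q$ costs $192$ or $384$, to be compared with $224$ or $320$. Entering $Q$ from the end of $p_1$ therefore costs $32+\frac58\cdot192=152<160$ if $p_2$ is cheap, and $32+164=196<352$ if it is dear. □

It remains to decide when to leave the prefix for $Q$. Suppose the traveller has just crossed $e_1,\dots,e_j$ and is at distance $A\le\Lambda$ from $S$. Let $V_j(A)$ be her optimal remaining cost if $Q$ is untouched, and $U_j(A)$ her optimal remaining cost if $Q$ is known to be long. Both are averaged over the next edge of $P$. Put

$$J_j(A)=A+109M+\tfrac14\big(25M+A+U_j(A)\big),\qquad G_j(A)=J_j(A)-V_j(A).$$

Since $109=25+\frac38\cdot224$, the quantity $J_j$ is the cost of entering $Q$ now and returning exactly when it is long. Thus $G_j$ is the gain from being allowed to do otherwise.

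**Lemma 2.** *We have $G_N(A)=\frac1{16}(1-|A-B|)^+$. For $j<N$, $G_j(A)$ is the expectation, over the cost $x$ of $e_{j+1}$, of*

$$\begin{cases}(25M+A)/2&\text{if } e_{j+1}\text{ is a sprung trap},\\[2pt] \big(G_{j+1}(A+x)-2x\big)^+&\text{otherwise.}\end{cases}$$

*In the second case, advancing $P$ is cheaper than advancing $Q$ by exactly $G_{j+1}(A+x)-2x$.*

*Proof.* If $Q$ is long and $p_2$ is dear, the traveller at the end of $p_1$ chooses between $352M+B$ and $352M+A$. Hence $U_N(A)=263M+\frac16(B-1)+\frac12\min(A,B)$. By Lemma 1, entering $Q$ from the end of the prefix costs

$$J_N(A)=181M+\tfrac54A+\tfrac1{24}(B-1)+\tfrac18\min(A,B).$$

Crossing $p_1$ first costs

$$39M+A+\tfrac12\cdot\tfrac58\Big(192M+A+\tfrac{B-1}3\Big)+\tfrac12\cdot164M=181M+\tfrac{21}{16}A+\tfrac5{48}(B-1).$$

The first cost minus the second is $\frac1{16}(1-A-B+2\min(A,B))=\frac1{16}(1-|A-B|)$. This gives $G_N$.

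Now let $j<N$ and condition on $x$. For a sprung trap, the conditional values of $V_j$ and $U_j$ are $A+189M$ and $A+345M$, so that of $G_j$ is $(25M+A)/2$.

Otherwise, Lemma 1 shows that the conditional value of $U_j$ is $x+U_{j+1}(A+x)$. That of $J_j$ is then $J_{j+1}(A+x)-x$, and by Lemma 1 this is the optimal cost of advancing $Q$. Advancing $P$ costs $x+V_{j+1}(A+x)$. Subtracting gives the claim. □

## 4 Hardness on a cycle

We now program the prefix. By Lemma 2, each light edge makes waiting more expensive and each trap makes it more attractive. We balance the two effects.

A *stage* is specified by nonnegative integer weights $\omega_1,\dots,\omega_k$ with sum $\Omega$, and a threshold $\kappa\in[-1,1]$. It consists of the following edges, in order:

- a *fixed edge* of cost $\Omega+1$;
- $k$ *bits*, where bit $i$ costs $0$ or $\omega_i$ with equal probability;
- a trap, sprung with probability $2\beta/(25M)$, where $\beta=3\Omega+2-\kappa$.

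The prefix will be a sequence of stages. We take $\Lambda$ to be $B$ plus the sum of $3\Omega+3$ over the stages, which meets the requirements of Section 3.

**Lemma 3.** *Let $G$ and $G'$ be the gain functions before and after a stage, and let $Y$ be the total cost of its light edges. At the start of the stage, advancing $P$ is cheaper than advancing $Q$ by*

$$\mathbf E\,G'(A+Y)-\kappa\pm O(\Lambda^2/M),$$

*and $G(A)$ is the positive part of this amount. At each bit, advancing $P$ is strictly better.*

*Proof.* By Lemma 2, all gains are nonnegative and at most $\frac1{16}+\frac\Lambda M\cdot\frac{25M+\Lambda}2=O(\Lambda)$. Let $p=2\beta/(25M)$. Just before the trap, at distance $A'$, the gain is $(1-p)G'(A')+\beta+pA'/2$. This is at least $\beta$, and it equals $G'(A')+\beta\pm O(\Lambda^2/M)$.

Going backwards through the bits subtracts at most $2\Omega<\beta$. So every quantity whose positive part is taken at a bit is strictly positive, and the bits subtract exactly $\Omega$ in expectation. The fixed edge subtracts $2\Omega+2$. Finally, $\beta-3\Omega-2=-\kappa$. □

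A stage thus computes an average and subtracts a threshold. This can express an AND of two values. It can also express an OR, provided that at most one of the values is nonzero. We arrange for this by making every existential choice unique.

**Theorem 4.** *Deciding whether a given first move is optimal is PSPACE-complete, even on a cycle in which each edge takes at most two values. Computing $\mathrm{OPT}$ on such cycles is PSPACE-hard under Turing reductions.*

*Proof.* Membership was shown in Section 2. We reduce from the truth of a quantified formula $\Phi=\mathsf Q_1x_1\cdots\mathsf Q_mx_m\,\psi(x)$ [12]. Let $\circ_i$ be AND or OR according as $\mathsf Q_i$ is $\forall$ or $\exists$. Let $\Phi_i(x_1,\dots,x_i)$ be the truth value that remains after fixing $i$ variables.

*Unique claims.* Before each $x_i$ insert two bits $b_i^0,b_i^1$, to be read as claims about $\Phi_i$ for $x_i=0$ and $x_i=1$. Put $d_0=1$ and $d_i=b_i^{x_i}$. Call an assignment of the bits up to $x_i$ *honest* if

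$$d_{l-1}=b_l^0\circ_l b_l^1\ \text{ for all } l\le i,\qquad\text{and}\qquad d_i=\Phi_i(x_1,\dots,x_i).$$

The empty assignment is honest exactly when $\Phi$ is true. Given an assignment up to $x_{i-1}$, call a pair $(b_i^0,b_i^1)$ *good* if both values of $x_i$ then give honest assignments. A good pair must consist of the two true values of $\Phi_i$, and these combine under $\circ_i$ to $\Phi_{i-1}$. Therefore:

$$\text{an honest assignment has exactly one good pair, and any other has none.}\tag{1}$$

*Weights.* Honesty of a full assignment involves only $\psi$, so a polynomial-size circuit of NAND gates tests it. For each gate with inputs $u,v$, introduce a bit $z$ for its output, a slack bit $z'$, and the equation $u+v+2z+z'=3$. For each $u,v$ this has exactly one solution, and in it $z=\mathrm{NAND}(u,v)$. Add an equation setting the output of the circuit to $1$. Let $q$ be the number of auxiliary bits introduced.

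Every left side is at most $5$. Giving each equation its own digit in base $6$, we obtain weights for the bits and a target $B_0$ such that the weighted sum equals $B_0$ exactly when all equations hold. An honest full assignment has exactly one setting of the auxiliary bits that reaches $B_0$. Other full assignments have none.

*Stages.* Stage $0$ holds $b_1^0,b_1^1$. For $1\le i<m$, stage $i$ holds $x_i,b_{i+1}^0,b_{i+1}^1$. Stage $m$ holds $x_m$ and the auxiliary bits. The thresholds are

$$\kappa_m=2^{-q-5},\qquad \kappa_i=\kappa_{i+1}/8\quad(0\le i<m).$$

Let $B$ be $B_0$ plus the costs of all fixed edges. Since $A$ is an integer, the final gain is $F_{m+1}=\frac1{16}\mathbf 1[A=B]$. Define $F_i=(\mathbf EF_{i+1}-\kappa_i)^+$, where the expectation is over the bits of stage $i$.

We claim that for $i\ge1$, $F_i$ equals $\kappa_i$ if $(b_i^0,b_i^1)$ is good, and $0$ otherwise. Let $k\in\{0,1,2\}$ be the number of values of $x_i$ that give an honest assignment. For $i=m$,

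$$\mathbf EF_{m+1}=\tfrac1{16}\cdot2^{-q}\cdot\tfrac k2=k\kappa_m.$$

For $i<m$, induction and (1) give $\mathbf EF_{i+1}=\kappa_{i+1}\cdot\frac14\cdot\frac k2=k\kappa_i$. In both cases $F_i=(k-1)^+\kappa_i$, as claimed.

By (1) again, $\mathbf EF_1-\kappa_0$ equals $\kappa_0$ if $\Phi$ is true and $-\kappa_0$ if it is false. Averages and positive parts do not enlarge errors. By Lemma 3, the advantage of starting on $P$ therefore differs from this number by $O(m\Lambda^2/M)$. An $M$ with polynomially many bits makes the error smaller than $\kappa_0$. Then the unique optimal first move is on $P$ if $\Phi$ is true, and on $Q$ if it is false.

Both edges at $S$ are deterministic. The value of either first move is thus its cost plus $\mathrm{OPT}$ for the same cycle with the source moved across that edge. Two evaluations of $\mathrm{OPT}$ decide $\Phi$. □

**Corollary 5.** *The first-move problem is PSPACE-complete on rooted trees with two leaves, where the goal is to reach either leaf. It is also PSPACE-complete on series-parallel graphs in which each edge has a known cost and is blocked independently.*

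*Proof.* For trees, split $T$ into two leaves. For blocked edges, replace an edge with values $x<x'$ by two parallel edges. One has cost $x'$ and is always open. The other has cost $x$ and is blocked with the probability of $x'$. □

A policy has $K$ *memory states* if it is a $K$-state automaton that reads each newly seen cost and chooses its action from its state. An MDP with $K$ states that captures the problem gives such a policy.

**Corollary 6.** *On cycles with at most two values per edge:*

1. *Optimal policies have polynomial-size circuits if and only if PSPACE ⊆ P/poly.*
2. *There are instances with $n$ edges on which every optimal policy has $2^{\Omega(n)}$ memory states.*

*Proof.* Let $\Phi(y)$ have free variables $y$. Treat them as further inputs of the circuit, and place their bits in stages of threshold $-1$ ahead of stage $0$. Every $y$ occurs, with these traps unsprung, with positive probability. On that event Lemma 3 shows that every optimal policy crosses all the bits of $y$. It then crosses the fixed edge of stage $0$ before entering $Q$ if and only if $\Phi(y)$ is true.

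For a language in PSPACE and each input length, a single formula $\Phi(y)$ of polynomial size defines membership [12]. A small circuit for the optimal policy on the resulting cycle gives a small circuit for the language. The converse holds because optimal actions are computable in polynomial space.

For part 2, let $\Phi$ say that two $k$-bit strings $y,y'$ are equal, and put them in consecutive stages. The cycle has $O(k)$ edges. On entering the second stage, the policy must be in a different state for each of the $2^k$ values of $y$. □

## 5 Near-optimal policy on disjoint-path graphs

We turn to any number of paths and arbitrary distributions.

**Theorem 7.** *For every $\varepsilon>0$ there is a randomized policy for disjoint-path graphs with expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is $f(\varepsilon)$ times a polynomial in the input size, for a computable function $f$.*

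We first reduce to additive error, and then to instances in which only a bounded number of paths are expected to succeed. In such instances a few paths matter individually, and the rest matter only through a bounded number of sums.

### 5.1 Reduction to additive error

In the *quitting game*, a traveller at $S$ may end her trip by paying a penalty. Its optimum is taken over policies that never go farther along a path than the amount of the penalty.

**Lemma 8.** *Theorem 7 follows if, for every $\delta>0$, the quitting game can be played within $\delta$ times the penalty of its optimum, in time $f(\delta)\cdot\mathrm{poly}$.*

*Proof.* First cross all initial zero-cost edges. If this does not reach $T$, condition on what was seen. The random cost $Z$ of an optimal policy is now at least the smallest positive edge value $c_0$.

Let $b=\lceil12/\varepsilon\rceil$, choose $u$ uniformly from $\{0,\dots,b-1\}$, and put $H_j=\varepsilon c_02^{u+(j-1)b-2}$. In phase $j=1,2,\dots$, play the quitting game afresh with penalty $2H_j$ and $\delta=2^{-b-1}$, treating seen edges as deterministic. Quitting starts the next phase. Once the penalty exceeds the largest possible cost of a path, replace quitting by a walk to $T$. There are polynomially many phases.

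One way to play phase $j$ is to follow the optimal policy until its cost is about to exceed $H_j$, and then return and quit. This costs at most $\min(Z,H_j)+3H_j\mathbf 1[Z>H_j]$. Our additive error is $H_{j-1}$. Let $D_j$ be our expected travel in phase $j$, and $\pi_j$ the probability that we reach and quit that phase, with $\pi_0=1$. Then

$$D_j+2H_j\pi_j\le 2H_{j-1}\pi_{j-1}+\mathbf E\big[\min(Z,H_j)-\min(Z,H_{j-1})\big]+3H_j\Pr(Z>H_j).$$

Summing bounds our cost by $2H_0+\mathbf EZ+3\sum_jH_j\Pr(Z>H_j)$. The average over $u$ of $\sum_jH_j\mathbf 1[H_j<Z]$ is at most $2Z/b$, and $2H_0\le\varepsilon Z/2$. □

From now on the penalty is $1$, the number $1/\delta$ is a large integer, and we aim for error $O(\delta)$. Round all costs down to multiples of $\delta/(2n^2)$, which changes the cost of any play by at most $\delta$.

The *state* $z$ of a path records the position reached on it, the distance $a(z)\le1$ from $S$, and the cost $c(z)$ of the next edge. Each path is an acyclic Markov chain of polynomial size. We write $z'$ for the state after $z$.

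A play is a sequence of *visits*, each advancing one path one or more times. A visit ending in state $z$ has *price* $2a(z)$, or $a(z)$ if $z$ is at $T$. The price does not depend on the state in which the visit began. So advancing a path early never raises the price of a later visit.

### 5.2 Bounding the number of promising paths

Keep the distance limit at $1$ and allow any penalty $\theta\le1$. Put $u(z)=a(z)$ at $T$, and elsewhere

$$u(z)=\min\{2a(z)+\theta,\ \mathbf E\,u(z')\},$$

omitting the second term if $a(z)+c(z)>1$. A state not at $T$ is *dead* if the first term attains the minimum, and *live* otherwise.

The *run* from $z$ advances the path until it is dead or at $T$. Let $m(z)$ be the probability that the run reaches $T$, and $\ell(z)$ its expected length. For an initial state, $u(z)\le\theta$, and hence

$$\ell(z)\le\mathbf E[\text{price of the run}]\le\theta\,m(z).\tag{2}$$

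**Lemma 9.** *Some optimal policy never advances from a dead state. Moreover, at a loss of $3\delta$ we may assume that the penalty is some $\theta\le1$ for which the initial states satisfy $\sum m(z)\le2/\delta^2$.*

*Proof.* Suppose a policy advances a path from its first dead state $z$. Instead, end the visit at $z$, simulate the rest of that path with private coins, and quit if the simulation reaches $T$. Given the other paths, the point at which the original policy finally leaves this one is a stopping time. Since $u(z)=2a(z)+\theta$, its last visit has expected price at least $2a(z)+\theta\Pr(\text{this path reaches }T)$. This covers what we pay.

For the second claim, let $\mu(\theta)$ be the sum $\sum m(z)$ at penalty $\theta$. If $\mu(1)\le2/\delta^2$ we are done. Otherwise, since $\mu(0)=0$, some multiple $\theta<1$ of $\delta$ satisfies $\mu(\theta)\le2/\delta^2<\mu(\theta+\delta)$. Greedily form $1/\delta$ disjoint groups of paths, each contributing at least $1/\delta$ to $\mu(\theta+\delta)$. Reserve a random group, and play on the other paths with penalty $\theta$.

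An optimal policy finishes in the reserved group with probability at most $\delta$. Simulating that group shows that the expected optimum rises by at most $\delta$.

When the new game quits, perform the runs of the reserved paths one by one, as defined for penalty $\theta+\delta$. By (2), this costs at most $\theta+\delta$ in expectation. All of them fail with probability at most $e^{-1/\delta}\le\delta$, and only then do we pay $1$. □

Let $V\le1$ be the optimum of this game. Define the *size* of a state by $s(z)=a(z)+2\ell(z)+m(z)$. States at $T$ have size at least $1$, and the initial sizes total at most $W=6/\delta^2$. For live $z$,

$$s(z)=c(z)+\mathbf E\,s(z').\tag{3}$$

### 5.3 Small and big paths

We use two thresholds $\eta'<\eta\le1/2$. Along its run, a path is *small* until its size first exceeds $\eta'$. It is then *medium* until its size first exceeds $\eta$. At that point it *emerges*, and it is *big* from then on. A path that dies earlier, or at that point, is discarded. Put $C=2/\eta$. By (3), a path in state $z$ emerges with probability at most $s(z)/\eta$, so at most $CW$ paths emerge in expectation.

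Below we choose constants $\rho,R,t,\zeta$ and finite sets $\mathcal N_r$, in this order. They depend only on $\delta$ and $\eta$. We then take $\eta'=\chi(\eta)$ small enough that

$$8C\eta'\le\zeta,\qquad 20R\max_r|\mathcal N_r|\,C^2W\eta'/\zeta^2\le\delta.\tag{4}$$

In particular $\eta'\le\eta/2$, $R\eta'\le\delta$ and $W\eta'/\eta\le\delta$.

To choose $\eta$, let $\eta_0=1/2$ and $\eta_{j+1}=\chi(\eta_j)$. The medium parts of the runs for different pairs $(\eta_{j+1},\eta_j)$ are disjoint, and the runs have total expected length at most $W$. So for some $j<W/\delta$, *the medium parts have total expected length at most $\delta$*. Find this $j$ by dynamic programming and set $\eta=\eta_j$.

We begin by advancing each initially medium path until it dies or emerges. This costs at most $2\delta$. Call the resulting random configuration $X_0$.

A *move* from a live small state $z$ advances the path once and, if it becomes medium, continues until it dies or emerges. Let $\bar c(z)$ be the expected length of the move. Let $h(z)$, its *hazard*, be the probability of emergence. Write $\mathbf E'$ for expectation over the outcome $z'$ of the move given no emergence, where a discarded path has size $0$. By (3), $s(z)\ge\bar c(z)+\eta h(z)+(1-h(z))\mathbf E's(z')$. Since $\mathbf E's(z')\le\eta/2$,

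$$s(z)\ge\bar c(z)+h(z)/C+\mathbf E's(z').\tag{5}$$

A *batch* is an adaptive sequence of moves that does not react to emergences. When a move produces an emergence, which we call a *spawn*, the big path is set aside. A substitute outcome is drawn from the law $\mathbf E'$ and recorded, and a fictitious copy of the path is used until the batch ends. Decisions within the batch depend only on the recorded outcomes. Thus the recorded outcomes follow $\mathbf E'$, and given them the moves spawn independently.

The hazard of a batch is the sum of $h$ over its moves. Its *nominal cost* is the sum of $2\bar c$ over its moves, plus $2a(z)$ for the starting state $z$ of each path it touches.

An *$R$-round policy* starts at $X_0$ and plays at most $R$ rounds before quitting. Each round is either a visit to a big path, or a batch of hazard at most $2\rho$ charged at its nominal cost. The policy quits after any batch with two or more spawns.

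**Lemma 10.** *There are $\rho$ and $R$, depending only on $\delta$ and $\eta$, such that $R\rho^2\le\delta$ and some $R$-round policy has expected cost at most $V+O(\delta)$.*

*Proof.* Put $\lambda=\delta/(CW)$, $K=CW+1/\lambda$, and

$$R=\big\lceil\big(2K+1+CW+(2+CW)/\rho\big)/\delta\big\rceil.$$

Choose $\rho$ so small that $R\rho^2\le\delta$ and $2\rho CW\le\delta$. Draw all runs in advance, and simulate an optimal policy $\pi$ from Lemma 9 for at most $R$ rounds. Advances that we have already made are replayed to $\pi$ for free.

When $\pi$ makes a new advance on a big path, we follow its visit to the end, at the same price. We prolong our first visit to each big path along its run for as long as the distance stays at most $\lambda$. This adds at most $2\delta$ in expectation. Every later visit to that path costs $\pi$ more than $\lambda$, so the expected number of big visits is at most $K$.

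When $\pi$ makes a new advance on a small path, we start a batch. We make a move for each such advance and feed $\pi$ the recorded outcomes. The batch ends when $\pi$ wants a new advance on a big path, when $\pi$ quits, or when nominal cost plus hazard reaches $\rho$. One move adds at most $(4+C)\eta'\le\rho$ to this sum, so it never exceeds $2\rho$. If the batch had one spawn, we then rewind $\pi$ to that move and give it the true outcome.

The moves that follow a spawn cost at most $2\rho CW\le\delta$ in expectation. For all other moves we may replace $\bar c$ by the actual length without changing the expectation. The moves belonging to one visit of $\pi$ then cost at most twice the distance at which they end, plus $2\eta'$ for each batch boundary that cuts the visit. The boundaries cost at most $2R\eta'$ in all. The remainder is covered by the price $\pi$ pays for the visit, with two exceptions:

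- If the path dies while medium, we pay in addition at most twice its medium length.
- If the path emerges, we pay in addition twice the length of its run so far.

An edge crossed from a small state is followed by emergence with probability at most $\eta'/\eta$. So the exceptions cost at most $2\delta+2W\eta'/\eta$. Apart from forced quitting, our expected cost is therefore $V+O(\delta)\le2$.

A batch has two spawns with probability at most $2\rho^2$, for a total of at most $2\delta$. Finally, every batch has a spawn, or precedes a big visit or the end of play, or reaches the limit $\rho$. The expected total hazard of the moves that do not follow a spawn is at most $CW$. The expected number of rounds is thus at most $2K+1+CW+(2+CW)/\rho\le\delta R$, and we run out of rounds with probability at most $\delta$. □

### 5.4 An MDP of constant size

We summarize each big path by a type, and all small paths together by a signature. The summary at level $r$ keeps what matters when $r$ rounds remain.

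**Types.** Put $\gamma=\delta/R$. At level $0$ there are two types: states at $T$, and all others. A *valuation* $v$ assigns a multiple of $\gamma$ in $[0,1]$ to each level-$r$ type. Let $w(z,v)$ be the minimum, over visits from $z$, of

$$\mathbf E[\text{price}+v(\text{type of the final state})],$$

rounded down to a multiple of $\gamma$ and capped at $1$. Two states have the same type at level $r+1$ if they agree in their level-$r$ type and in $w(\cdot,v)$ for every $v$. The number of possible types up to level $R$ is bounded by a function $t$ of $R$ and $\gamma$. Put $\zeta=\min(\delta,\rho)/(20tR^2)$.

**Signatures.** We define vectors $\phi_r(z)$ for live small states, starting with the empty vector $\phi_0$. Discarded paths have signature zero. For a configuration $X$, let $\phi_r(X)$ and $s(X)$ be the sums over its small paths.

The level-$r$ *outcome* of a batch is the vector $Y=(Y_c,(Y_i)_i,Y_\phi)$. Here $Y_c$ is its nominal cost, $Y_i$ is the part of its hazard that leads to type $i$, and $Y_\phi$ is the sum of $\phi_r$ over the final recorded states of all small paths.

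Let $\mathcal K_r(z)$ be the set of expected outcomes of batches on the single path $z$, including the empty batch. Such a batch is a randomized stopping rule, so $\mathcal K_r(z)$ is a polytope described by a polynomial-size linear program.

Let $\mathcal N_r$ be a finite set of rational vectors in the $\ell_1$ unit ball of the outcome space. We require that it contain the coordinate vectors and their negatives, and that it come within $\ell_1$ distance $\zeta/(2CW+2)$ of every point of the ball. Obtain $\phi_{r+1}(z)$ from $\phi_r(z)$ by appending the coordinates

$$\phi^g(z)=\min_{x\in\mathcal K_r(z)}g\cdot x,\qquad g\in\mathcal N_r.$$

Write $\|\cdot\|$ for the maximum norm. By (5) and induction on $r$, both $\phi_r(z)$ and all points of $\mathcal K_r(z)$ have norm at most $Cs(z)$. For the cost coordinate this uses $4\le C$.

The next lemma says that coordinating the small paths within a batch gains almost nothing.

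**Lemma 11.** *For any batch from $X$ and any $g\in\mathcal N_r$,*

$$\Pr\big(g\cdot Y<\phi^g(X)-\zeta\big)\le20C^2\eta's(X)/\zeta^2.$$

*Proof.* See Appendix. □

A state of our MDP consists of a level, a multiset $\tau$ of types, and a vector $\sigma$ that stands for the signature. Both $\tau$ and $\sigma$ determine their versions at lower levels. At level $r+1$, call a level-$r$ outcome vector $y$ *admissible* if:

- its coordinates are multiples of $\zeta$;
- $y_c\ge0$, all $y_i\ge0$, and $\sum_iy_i\le2\rho$;
- $g\cdot y\ge\sigma^g-4\zeta$ for every $g\in\mathcal N_r$.

The last condition implies $\|y\|\le\|\sigma\|+4\zeta$, so only finitely many vectors are admissible.

Set $\Gamma_r(\tau,\sigma)=0$ if $\tau$ contains the type of $T$. Otherwise $\Gamma_0=\theta$, and $\Gamma_{r+1}(\tau,\sigma)$ is the least of the following values.

1. *Quit:* $\theta$.
2. *Visit $z\in\tau$:* $w(z,v)$, where $v(i)$ is $\Gamma_r(\tau-z+i,\sigma)$ rounded down to a multiple of $\gamma$.
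3. *Batch with admissible $y$:* $\ F(y)=y_c+\sum_iy_i\,\Gamma_r(\tau+i,y_\phi)+\big(1-\sum_iy_i\big)\Gamma_r(\tau,y_\phi)$.

All values lie in $[0,1]$. Let $\Gamma(X_0)$ be the value at level $R$ for the types of $X_0$, with $\sigma$ equal to $\phi_R(X_0)$ rounded down to multiples of $\zeta$. Since $\|\sigma\|\le CW+\zeta$ and $|\tau|\le W/\eta'$, the reachable part of the MDP has size bounded in terms of $\delta$.

**Lemma 12.** $\mathbf E\,\Gamma(X_0)\le V+O(\delta)$.

*Proof.* Follow the policy of Lemma 10. Maintain its true types $\tau$ and a vector $\sigma$ within $2\zeta$ of its true signature. We show that in each round the current value of $\Gamma$ is at most the expected cost of the round plus the next value, up to a small error. For quitting and for big visits this holds with no error, because all rounding is downwards.

For a batch, let $y$ be its outcome $Y$ rounded down to multiples of $\zeta$, and let $y_\phi$ be the next $\sigma$. Removing a fictitious path changes the signature by at most $C\eta'\le\zeta$, so the invariant is kept.

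Unless an event of Lemma 11 occurs, $g\cdot y\ge\phi^g(X)-2\zeta\ge\sigma^g-4\zeta$ for all $g\in\mathcal N_r$. Then $y$ is admissible and $\Gamma_{r+1}(\tau,\sigma)\le F(y)$.

Let $H\le2\rho$ be the hazard of the batch. Given the recorded outcomes, there is no spawn with probability at least $1-H$. There is exactly one spawn, of type $i$, with probability at least $Y_i(1-H)$. Hence $F(y)$ exceeds $Y_c$ plus the expected next value by at most $t\zeta+4\rho^2$.

By (3), $\mathbf E\,s(X)\le W$ in every round. By (4), the events of Lemma 11 therefore have total probability at most $\delta$, and each causes an error of at most $1$. The other errors total $R(t\zeta+4\rho^2)=O(\delta)$. □

**Lemma 13.** *From $X_0$, a policy with expected cost at most $\Gamma(X_0)+O(\delta)$ can be executed in time $f(\delta)\cdot\mathrm{poly}$.*

*Proof.* Compute types and signatures by backward induction on each path, and solve the MDP. We follow its optimal actions, preferring to quit in a tie. We keep $\tau$ equal to the true types and maintain, after $k$ rounds,

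$$\|\sigma-\phi_{R-k}(X)\|\le\Delta_k=(7k+1)\zeta.\tag{6}$$

For a big visit, use the stopping rule that attains $w(z,v)$. The cap is inactive because $w(z,v)<\theta$, so rounding loses at most $2\gamma$.

Suppose the action is a batch with vector $y$. Let $\mathcal K$ be the Minkowski sum of the sets $\mathcal K_r(z)$ over the small paths. For $g\in\mathcal N_r$,

$$\min_{x\in\mathcal K}g\cdot(x-y)=\phi^g(X)-g\cdot y\le\Delta_k+4\zeta.$$

Admissibility gives $\|\sigma\|\le CW+(4k+1)\zeta$. Together with (6) and the coordinate vectors in $\mathcal N_r$, this bounds the norms of $y$ and of all points of $\mathcal K$ by $CW+1$. So the same minimum is at most $\Delta_k+5\zeta$ for every $g$ in the $\ell_1$ unit ball. By the minimax theorem, some $x\in\mathcal K$ satisfies

$$\|x-y\|\le\Delta_k+5\zeta\le7R\zeta.$$

Linear programming finds $x$, together with one stopping rule per path. Visit the small paths one at a time with these rules, independently. Set $\sigma=y_\phi$. Quit if two paths emerge or if (6) fails.

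For the analysis, extend these visits with fictitious copies to a batch with expected outcome $x$. The expected real cost is at most $x_c$. Each coordinate of $Y_\phi$ is a sum of independent terms with total variance at most $C^2\eta's(X)$. By Chebyshev's inequality and (4), $\|Y_\phi-x_\phi\|\le\zeta$ in all rounds, except with total probability at most $\delta$. If this holds and there is at most one spawn, then (6) is kept.

The expected number of spawns is $\sum_ix_i\le2\rho+7tR\zeta\le3\rho$. Different paths are independent, and by (5) a path has at most $C\eta'$ further spawns in expectation after any given one. So the expected number of pairs of spawns is at most $\frac92\rho^2+3\rho C\eta'\le5\rho^2$. It follows that:

- no spawn has probability at most $1-\sum_ix_i+5\rho^2$;
- a single spawn, of type $i$, has probability at most $x_i$;
- two or more spawns have probability at most $5\rho^2$.

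Apart from the Chebyshev failures, the expected cost of the round plus the next value is thus at most $F(y)+10\rho^2+7(t+1)R\zeta$. Over $R$ rounds all errors total $O(\delta)$. □

*Proof of Theorem 7.* Lemmas 12 and 13 give a policy of expected cost $V+O(\delta)$, including the cost of reaching $X_0$. Lemma 9 transfers this guarantee to every quitting game. After rescaling $\delta$, Lemma 8 completes the proof. □

## 6 Conclusion

On parallel paths, the decision to turn back is PSPACE-complete to make exactly, even when there is only one alternative route. Yet it can be made almost optimally in polynomial time, for any number of routes. In particular, the exact complexity of the Canadian Traveller problem does not come from reliability or from the structure of the graph.

Our reduction uses edges with different distributions and large values. It does not decide the case of general trees with identically distributed $(0,1)$ edges raised in [8]. The function $f$ in our scheme grows very quickly, and we do not know whether a fully polynomial scheme exists. It also remains open whether an approximation scheme exists for all trees or for series-parallel graphs.

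## Appendix

*Proof of Lemma 11.* Let $b(z)$ be the contribution to $g\cdot Y$ of the cost $2\bar c(z)$ and the hazards of one move from $z$. Define

$$\psi(z)=\min\{g_\phi\cdot\phi_r(z),\ b(z)+\mathbf E'\psi(z')\},$$

with $\psi=0$ on discarded paths. This is the optimal stopping value once the entry cost $2a$ has been paid, and $|\psi(z)|\le Cs(z)$ as before.

An untouched path contributes at least $\phi^g(z)$ to $g\cdot Y$. A path with recorded states $z_0,\dots,z_k$, where $k\ge1$, contributes at least

$$2g_ca(z_0)+\sum_{j<k}b(z_j)+\psi(z_k)\ \ge\ \phi^g(z_0)+\sum_{j<k}\Big(\psi(z_{j+1})-\mathbf E'[\psi(z_{j+1})\mid z_j]\Big).$$

Here we used $\phi^g(z_0)\le2g_ca(z_0)+b(z_0)+\mathbf E'\psi(z_1)$ for the first move, and the definition of $\psi$ for the later ones. Summing over paths, $g\cdot Y-\phi^g(X)$ is at least the final value of a mean-zero martingale with one increment per move. It remains to bound its variance.

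Let $f$ be any function on states with $0\le f\le\beta$ and $\mathbf E'f(z')\le f(z)$. Put $q=2\beta f-f^2\ge0$. Then

$$\operatorname{Var}f(z')\le\mathbf E'\big(f(z')-f(z)\big)^2\le q(z)-\mathbf E'q(z').$$

So, over any batch, the conditional variances of $f$ total at most $2\beta\sum_{z\in X}f(z)$ in expectation.

By (5), $Cs(z)\ge|b(z)|+C\,\mathbf E's(z')$. Hence we may take $f=Cs$ with $\beta=C\eta'$, and also $f=Cs-\psi$ with $\beta=2C\eta'$. The resulting bounds are $2C^2\eta's(X)$ and $8C^2\eta's(X)$. Since $\psi$ is the difference of these two functions, the martingale has variance at most $20C^2\eta's(X)$. Chebyshev's inequality completes the proof. □
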